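# Tight Memory Bounds for Fair Cohort Selection in a Stream

Claude

*Autonomous unpublished manuscript*

## Abstract

In fair cohort selection, $k$ candidates are drawn by a lottery in which two candidates' selection probabilities may differ by no more than their scores do. Bairaktari, Langton, Nguyen, Smedemark-Margulies and Ullman gave a one-pass algorithm with $\tilde O(k+1/\varepsilon)$ bits of memory that violates this constraint by at most $\varepsilon$ and loses $O(\sqrt\varepsilon)$ linear utility per seat. We determine how far this memory bound can be lowered. For fairness error $\varepsilon$ and loss $\delta$ per seat, with $0<\varepsilon\le\delta\le 1/4$, and for streams of length $n\ge k/\delta$, the optimal memory is
$$k+(k/\delta)^{3/35}$$
bits, up to factors polylogarithmic in $n/\varepsilon$. We also show that an exactly fair and optimal one-pass algorithm needs $\Omega(n^{2/15})$ bits, even to select one candidate. With errors $1/\mathrm{poly}(n)$, $\tilde O(k+n^{2/15})$ bits suffice.

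## 1 Introduction

Suppose that an individually fair classifier [DHPRZ12] gives scores $s_1,\dots,s_n\in[0,1]$ to $n$ candidates, and that we must hire exactly $k$ of them. Dwork and Ilvento [DI19] posed this problem to study whether fairness survives composition. Bairaktari et al. [BLNSU] added an objective. Among selection probabilities with $|p_i-p_j|\le|s_i-s_j|$ for all $i,j$, they maximize the *linear utility* $\sum_i p_is_i$. The optimum subtracts a common threshold $\tau$ from all scores and clips the results to $[0,1]$.

For scores arriving in a stream, their results have an asymmetry. They optimize a second objective, the *ratio utility* $\min_i p_i/s_i$, exactly while storing $O(k)$ numbers. For linear utility they group the scores into $1/\varepsilon$ buckets. This costs $\varepsilon$ in fairness and $k(\varepsilon+2\sqrt\varepsilon)$ in utility, and it takes $\tilde O(k+1/\varepsilon)$ bits. We ask whether a small-memory algorithm must approximate, and whether its memory must grow polynomially in $1/\varepsilon$. Both answers are yes, and we find the exponents.

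Call an algorithm *$(\varepsilon,\delta)$-accurate* if it violates fairness by at most $\varepsilon$ and loses at most $k\delta$ utility. Throughout, $\varepsilon\le\delta\le1/4$, and $\tilde O,\tilde\Theta$ hide factors polylogarithmic in $n/\varepsilon$.

**Approximate Selection.** For $\varepsilon>0$ and $n\ge k/\delta$, the least memory of an $(\varepsilon,\delta)$-accurate one-pass algorithm is $\tilde\Theta(k+(k/\delta)^{3/35})$ bits (Theorems 3.1 and 4.1). In particular, for $\varepsilon\le1/100$ and $n\ge k/\sqrt\varepsilon$, the guarantee of [BLNSU] costs
$$\tilde\Theta\big(k+k^{3/35}\varepsilon^{-3/70}\big)\text{ bits.}$$

**Exact Selection.** If $n\ge2k$ and $\delta\le kn^{-5/3}$, then $\Omega(k+n^{2/15})$ bits are necessary. This covers exactly fair and optimal algorithms, so it separates linear utility from ratio utility. The bound is tight up to logarithmic factors when the errors are also at least $1/\mathrm{poly}(n)$.

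The lower bounds concern all the information that an algorithm stores, and not only its list of pending candidates. Our algorithm keeps $\tilde O(k)$ candidates pending, and we make no claim about its running time. We do not prove a matching upper bound for errors that are exactly zero.

### 1.1 Techniques

**Lower Bound.** For $k=1$, estimating $\tau$ to within $\delta$ takes $\Omega(\delta^{-1/3})$ bits (Remark 3.1). But a selection algorithm need not know $\tau$. It only has to be right on average, and it can correct a small bias by occasionally learning something very precise. The lower bound must therefore rule out a tiny correlation.

We hide two strings of $m$ signs in a window of scores, zoom in on one of its $m$ cells, and repeat $d$ times. The optimal lottery then has correlation about $m^{-2}$ with the product of the $2d$ signs on which we zoomed. An algorithm with $S$ bits has correlation at most $(2S/m)^d$ with this product. Accuracy forces it to reproduce the correlation when $m^{d+2}\ll k/\delta$. This gives the exponent $\frac{d-2}{d(d+2)}$, which is largest at $d=5$. Strings of unequal lengths give the exponent $2/15$.

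**Upper Bound.** We decide whether a point lies above $\tau$ using sketches of increasing precision. The points that need high precision carry little probability, so it suffices to examine them rarely and reweight them. We do this by randomly pruning the tree underlying each sketch. The cost of pruning is the value of an interval-packing problem, whose extremal solutions correspond to the hard streams above.

### 1.2 Related Work

**Cohort Selection.** The closest work is [BLNSU]. We know of no earlier memory lower bound for its problem. Dwork and Ilvento [DI19] proved that immediate decisions are impossible for adversarial streams of unknown length. For $k=1$ the optimal lottery is sparsemax [MA16]. Goldberg, Fanti and Shah [GFS26] study the stability of the general lottery in the offline setting.

**Sketching and Sampling.** Andoni et al. [ABLMW20] proved a tight $\varepsilon^{-1/2}$ bound for additively estimating an average of one-dimensional hinge functions. We borrow their ideas of a tree with capacities (compare the q-digest [SBAS04]), one sampled point per node, and keeping the extreme elements of geometric subsamples. Their lower bounds reduce from indexing and concern estimation. Work on perfect stream samplers, such as [JWZ22], fixes the weight function in advance, whereas ours depends on the stream through $\tau$. Removing bias by rare, reweighted corrections is due to McLeish [McL11] and Rhee and Glynn [RG15]. Simulation from nested bounds appears in [NP05].

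**XOR Lemmas.** Amplifying streaming hardness by parities is a known technique [VY11, AN21]. The general lemma of Assadi and N [AN21] loses a constant factor in the exponent, so we prove a sharp bound for our special case.

## 2 Preliminaries

### 2.1 Models

Logarithms are in base 2. Write $z_+=\max\{z,0\}$, $p(A)=\sum_{i\in A}p_i$, and
$$F(\theta)=\sum_i(s_i-\theta)_+ .$$

**Definition 2.1 (One-Pass Algorithm).** An algorithm with $S$ bits is in one of $2^S$ states between arrivals. Its next state is a randomized function of its current state, the arriving score and the position in the stream. At the end it outputs exactly $k$ positions. It knows $k$, $\varepsilon$, $\delta$ and an upper bound $n$ on the length of the stream.

**Definition 2.2 (Accuracy).** Let $\mathrm{OPT}$ be the largest linear utility of a lottery over $k$-sets with $|p_i-p_j|\le|s_i-s_j|$ for all $i,j$. An algorithm is *$(\varepsilon,\delta)$-accurate* if, on every stream of length between $k$ and $n$, its selection probabilities satisfy
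$$|p_i-p_j|\le|s_i-s_j|+\varepsilon\quad\text{for all }i,j,\qquad \sum_ip_is_i\ge \mathrm{OPT}-k\delta .$$

**Lemma 2.1** ([BLNSU, Theorem 3.1 and Lemma 3.1]). *The optimum is attained by $p^*_i=\min\{1,(s_i-\tau)_+\}$, where $\tau$ is chosen so that $\sum_ip_i^*=k$. If the scores are rounded up to multiples of $\varepsilon_0$, the optimal lottery for the rounded scores has utility at least $\mathrm{OPT}-k(\varepsilon_0+2\sqrt{\varepsilon_0})$ on the original scores.*

If $F(0)\ge k$, then $\tau\ge0$, $F(\tau)=k$ and $p_i^*=(s_i-\tau)_+$.

### 2.2 Rounding and Sampling

**Lemma 2.2** ([BLNSU, Lemma 2.2]). *Given $x\in[0,1]^n$ with sum $k$, one can draw a set of exactly $k$ candidates with marginals $x$.*

A quantity is *negligible* if it is at most $(\varepsilon/n)^C$, where the constant $C$ can be taken as large as we need. An event holds *with high probability* if its failure probability is negligible. We write $\kappa$ for a sufficiently large polylogarithm of $n/\varepsilon$. The next lemma is proved in the Appendix.

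**Lemma 2.3.** *Suppose that scores have $O(\log(1/\varepsilon))$ bits, and let $1\le K\le\mathrm{poly}(n/\varepsilon)$. There is a summary of $\tilde O(K)$ bits with the following property. After the stream, choose a nondecreasing $h\ge0$ and a function $\psi$ with values in $[0,1]$, independently of the summary's randomness. Up to negligible total variation distance, one can generate:*

1. *independent Poisson counts with means $h(s_i)\psi(s_i)$, if $\sum_ih(s_i)\le K$;*
2. *$K$ independent candidates drawn in proportion to $h(s_i)\psi(s_i)$, if $\sum_ih(s_i)\psi(s_i)\ge\frac12\sum_ih(s_i)>0$.*

## 3 Lower Bounds

### 3.1 Parities of Chained Indices

We begin with a standard inequality.

**Lemma 3.1.** *Let $x$ be uniform in $\{\pm1\}^m$, and let $U$ be a randomized function of $x$ with at most $2^S$ values. Then $\sum_u\|\mathbb E[x\,\mathbf 1_{U=u}]\|_2\le\sqrt{2S}$.*

*Proof.* For suitable unit vectors $e_u$, the sum equals $\mathbb E\langle x,e_U\rangle\le\mathbb E\max_u\langle x,e_u\rangle$. Each $\langle x,e_u\rangle$ is 1-subgaussian, so this is at most $\sqrt{2\ln 2^S}$. ∎

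For $j=1,\dots,d$, let $x^j,y^j\in\{\pm1\}^{m_j}$ and $t_j\in[m_j]$ be uniform and independent. Put $t=(t_1,\dots,t_d)$ and $\chi=\prod_jx^j_{t_j}y^j_{t_j}$.

**Lemma 3.2.** *Consider a stream of blocks $X_1,Y_1,\dots,X_d,Y_d,E$ of fixed lengths. Suppose that $X_j$ is determined by $(x^j,t_1,\dots,t_{j-1})$, that $Y_j$ is determined by $(y^j,t_1,\dots,t_{j-1})$, and that $E$ is determined by $t$. Let $V\in[0,1]$ be a function of $t$ and the output of an algorithm with $S$ bits. Then*
$$|\mathbb E[\chi V]|\le\prod_{j=1}^d\frac{2S}{m_j}.$$

*Proof.* For fixed $t_1,\dots,t_j$, define a signed measure on states by
$$\rho_j(u)=\mathbb E\Big[\mathbf 1\{\text{the state after }Y_j\text{ is }u\}\prod_{l\le j}x^l_{t_l}y^l_{t_l}\Big].$$
Let $\rho_0$ be the initial distribution. Fix $t_1,\dots,t_{j-1}$, and define vectors in $\mathbb R^{m_j}$ by
$$a(u,v)=\mathbb E[x^j\,\mathbf 1\{X_j\text{ takes }u\text{ to }v\}],\qquad b(v,w)=\mathbb E[y^j\,\mathbf 1\{Y_j\text{ takes }v\text{ to }w\}].$$
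By independence, $\rho_j(w)=\sum_{u,v}\rho_{j-1}(u)\,a(u,v)_{t_j}\,b(v,w)_{t_j}$. Cauchy–Schwarz in $t_j$ and two applications of Lemma 3.1 give
$$\sum_{t_j}\|\rho_j\|_1\le\sum_u|\rho_{j-1}(u)|\sum_v\|a(u,v)\|_2\sum_w\|b(v,w)\|_2\le2S\,\|\rho_{j-1}\|_1 .$$
Hence $\mathbb E_t\|\rho_d\|_1\le\prod_j 2S/m_j$. Given $t$ and the state after $Y_d$, the variable $V$ is independent of the strings. So $|\mathbb E[\chi V\mid t]|\le\|\rho_d\|_1$. ∎

### 3.2 The Hard Streams

Let $d\le5$ and $m=\max_jm_j$, and assume $m_1\ge k$ and $m\le m_1^2$. Set
$$\eta=\frac{k}{2^{10}m^2},\qquad W_0=\frac{k}{2^7m_1},\qquad w_j=\frac{W_{j-1}}{m_j},\qquad W_j=\frac{w_j}2,\qquad g_j=\Big\lceil\frac{8\eta}{w_j}\Big\rceil .$$
Note that $W_0\le1/128$, $m_jW_{j-1}\le k/128$ and $\eta/g_j\le w_j/8$.

**The Stages.** Start with the window $I_0=[0,W_0]$. In stage $j$, cut $I_{j-1}$ into $m_j$ cells of width $w_j$. The block $X_j$ goes through the cells in order. For the $l$-th cell $[a,a+w_j]$ it lists
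$$g_j\text{ copies of }\ a+\frac{w_j}8-\frac{\eta\, x^j_l}{g_j},\qquad\text{then }g_j\text{ copies of }\ a+\frac{7w_j}8+\frac{\eta\, x^j_l}{g_j}.$$
The block $Y_j$ does the same with $y^j$. The next window $I_j$ is the middle half of cell $t_j$. No score listed so far lies in its interior.

Let $c$ be the midpoint of $I_d$, and let $A_0$ be the set of positions so far whose scores exceed $c$. This set depends only on $t$. The sum of the scores in a cell does not depend on its signs, and in stage $j$ only cell $t_j$ is split by $c$. Therefore
$$\sum_{i\in A_0}(s_i-c)=b+\eta Z,\qquad\text{where } Z=\sum_j\big(x^j_{t_j}+y^j_{t_j}\big).$$
Here $b$ depends only on $t$, and
$$0\le b\le\sum_j4g_jm_jW_{j-1}\le\sum_j\big(4m_jW_{j-1}+32\eta m_j^2\big)\le k/2 .$$

**The Last Block.** The block $E$ begins with $Q=2k+dg_d$ candidates of score $c+(k-b)/Q$. This score is at most 1. It is at least the right endpoint $c+w_d/4$ of $I_d$, because $Qw_d\le2kw_d+d(8\eta+w_d)\le2k$.

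Let $A$ consist of $A_0$ and these $Q$ positions, and put $N=|A|$. Next come $N$ candidates of score $c$, which we call the *crowd*. Finally, zeros pad the stream to length $n$.

This is possible if $n\ge2\bar N$, where $\bar N=Q+\sum_j4g_jm_j\ge N$. Substituting $w_j=k/(2^{j+6}m_1\cdot m_1\cdots m_j)$ gives
$$\bar N=O\Big(m+\sum_j\frac{m_1m_j\,(m_1\cdots m_j)}{m^2}\Big).\tag{1}$$

**Lemma 3.3.** *On these streams, $p^*(A)=k+\eta(Z-|Z|)/4$. If $\varepsilon\le\delta$, every $(\varepsilon,\delta)$-accurate algorithm satisfies $|p(A)-p^*(A)|\le3\delta N$.*

*Proof.* For $\theta\in I_d$ we have $F(\theta)=k+\eta Z-N(\theta-c)+N(c-\theta)_+$. This equals $k$ at
$$\tau=c+\eta Z/N\quad\text{if }Z\ge0,\qquad\tau=c+\eta Z/(2N)\quad\text{if }Z<0 .$$
That point lies in $I_d$, because $\eta|Z|/N\le2\eta/g_d\le w_d/4$. The first claim now follows from $p^*(A)=k+\eta Z-N(\tau-c)$.

Let $\Delta=p-p^*$, and let $\bar\Delta$ be its mean over $A$. Then $\sum_i\Delta_i=0$. Candidates outside $A$ and the crowd have $p_i^*=0$, so for them $\Delta_i\ge0$. Fairness gives
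$$\Delta_i\le\Delta_j+\varepsilon\qquad\text{whenever }s_i\ge s_j\ge\tau.\tag{2}$$

For $i\in A$ put $a_i=s_i-c$, and let $k'=\sum_{i\in A}a_i=k+\eta Z\ge k/2$. By (2),
$$2N\sum_{i\in A}a_i\Delta_i-2Nk'\bar\Delta=\sum_{i,j\in A}(a_i-a_j)(\Delta_i-\Delta_j)\le\varepsilon\sum_{i,j\in A}|a_i-a_j|\le2\varepsilon Nk' .$$
Combining this with the utility guarantee,
$$-k\delta\le\sum_i\Delta_i(s_i-c)\le\sum_{i\in A}a_i\Delta_i\le k'(\bar\Delta+\varepsilon).$$
Thus $\bar\Delta\ge-3\delta$.

For the other direction, if $Z\ge0$ then $p^*(A)=k$, so $\bar\Delta\le0$. If $Z<0$, then (2) shows that each member of the crowd has $\Delta_j\ge\bar\Delta-\varepsilon$. Hence $0=\sum_i\Delta_i\ge N(2\bar\Delta-\varepsilon)$, and $\bar\Delta\le\varepsilon/2$. ∎

### 3.3 Memory Lower Bounds

**Theorem 3.1.** *Let $0\le\varepsilon\le\delta\le1/4$, and consider an $(\varepsilon,\delta)$-accurate one-pass algorithm with $S$ bits.*

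1. *If $\delta>0$ and $n\ge k/\delta$, then $S=\Omega\big(k+(k/\delta)^{3/35}\big)$.*
2. *If $n\ge2k$ and $\delta\le kn^{-5/3}$, then $S=\Omega\big(k+n^{2/15}\big)$.*

*Both bounds hold even if the length is known and all scores are rationals of $O(\log n)$ bits.*

*Proof.* We first show that $S\ge k/8$. Present $k$ pairs, followed by zeros. Pair $l$ has scores $(1,0)$ or $(0,1)$ according to a uniform sign $x_l$, so $\mathrm{OPT}=k$. Let $u_l$ be the indicator that the first member of pair $l$ is selected, minus that of the second. The utility is at most $(k+\langle x,u\rangle)/2$, so $\mathbb E\langle x,u\rangle\ge k/2$. Since $\|u\|_2\le\sqrt k$, Lemma 3.1 gives $\mathbb E\langle x,u\rangle\le\sqrt{2Sk}$. Hence $S\ge k/8$.

Now use the hard streams with $d=5$. For each $t$, the variable $Z$ is the sum of ten independent signs, and $\chi$ is their product. So $\mathbb E\chi=\mathbb E[\chi Z]=0$, while
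$$\mathbb E[\chi|Z|]=2^{-10}\sum_{l=0}^{10}(-1)^l\binom{10}l|10-2l|=\frac{35}{128}.$$
By Lemma 3.3, $\mathbb E[\chi\,p^*(A)]=-35\eta/512\le-\eta/15$.

Suppose that
$$2\bar N\le n\qquad\text{and}\qquad90\,\delta\bar N\le\eta.\tag{3}$$
Then Lemma 3.3 also gives $\mathbb E[\chi\,p(A)]\le-\eta/30$. Apply Lemma 3.2 with $V$ equal to the fraction of the cohort that lies in $A$. We obtain
$$(2S)^5\ge\frac{\eta}{30k}\prod_jm_j=\Omega\Big(\frac{m_1m_2m_3m_4m_5}{m^2}\Big).\tag{4}$$
It remains to choose the $m_j$. Let $c_0>0$ be a small absolute constant.

**Part 1.** Take every $m_j$ equal to $m=\lfloor c_0(k/\delta)^{1/7}\rfloor$. If $m<k$, the claim follows from $S\ge k/8$. Otherwise (1) gives $\bar N=O(m^5)$. Since $\eta=\Theta(k/m^2)$, condition (3) holds for small $c_0$. By (4), $S=\Omega(m^{3/5})$.

**Part 2.** Take $(m_1,\dots,m_5)=(r,r^2,r^2,r^2,r)$ with $r=\lfloor c_0n^{1/6}\rfloor$. As before, we may assume $r\ge k$. Now $\bar N=O(r^6)$, $\eta=\Theta(k/r^4)$ and $\delta\le c_0^{10}k/r^{10}$, so (3) holds for small $c_0$. By (4), $S=\Omega(r^{4/5})$. ∎

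**Corollary 3.1.** *An exactly fair one-pass algorithm with optimal linear utility needs $\Omega(n^{2/15})$ bits, even for $k=1$.*

**Remark 3.1.** Take $k=d=1$ and $y^1=x^1$. Then $\tau-c$ has the sign of $x^1_{t_1}$ and magnitude $\Omega(m^{-3})$. Guessing this sign with probability $2/3$ requires $\sqrt{2S/m}\ge1/3$, by Lemma 3.1. So for $n\ge1/\delta$, estimating $\tau$ to within $\delta$ takes $\Omega(\delta^{-1/3})$ bits. The algorithm below uses polynomially less memory than this.

## 4 A Matching Algorithm

Fix $0<\varepsilon\le\delta\le1/4$. Choose powers of two $\varepsilon_0\in(\varepsilon^2/200,\varepsilon^2/100]$ and $\gamma=2^{-H}\in(\delta/32,\delta/16]$. We round each arriving score up to a multiple of $\varepsilon_0$, and work with rounded scores until the end of the proof. Put
$$M=32k,\qquad\xi=\min\Big\{\tfrac3{35}\log\tfrac k\gamma,\ \tfrac2{15}\log n\Big\},\qquad N(\theta)=|\{i:s_i\ge\theta\}| .$$
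Our memory budget is $\tilde O(k+2^\xi)$. Whenever a step fails, the algorithm outputs any $k$ stored candidates.

### 4.1 Easy Cases

We store the number of candidates, the sum of their scores, and the top $M$ candidates. If there are at most $M$ candidates, we solve the problem offline.

Otherwise, let $\sigma$ be the $M$-th largest score. We know $F$ on $[\sigma,1]$. If $F(\sigma)\ge k$, everyone with $p_i^*>0$ is stored and we are done. So assume $F(\sigma)<k$. Then $0<\sigma-\tau\le k/M=1/32$.

Suppose that $F(0)\le k$, so that $\tau\le0$ and $\sigma\le1/32$. Only stored candidates can be clipped at 1, so we can compute $\tau$. The set $T=\{i:s_i\ge3/4\}$ is stored and has at most $2k$ members. Outside $T$ we have $p_i^*=(s_i-\sigma)_++q_i$, where $q_i=\min\{s_i,\sigma\}-\tau$. The total $q(T^c)\le k$ is known.

Use Lemma 2.3 to draw $M\kappa$ candidates from $T^c$ in proportion to $q$, and let $f_i$ be their empirical frequencies. At least $M/2$ members of $T^c$ attain the maximum of $q$, so with high probability every $f_i\le8/M$. Set
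$$x_i=p_i^*\ \text{ for }i\in T,\qquad x_i=(s_i-\sigma)_++q(T^c)f_i\ \text{ for }i\notin T .$$
This vector lies in $[0,1]^n$ and sums to $k$. Lemma 2.2 then gives marginals $p^*$, up to negligible error.

From now on, $0<\tau<\sigma$. Define
$$\mu=k-F(\sigma)=\sum_i(\min\{s_i,\sigma\}-\tau)_+\in[\varepsilon_0,k].$$
Let $\eta_0$ be the power of two in $(\mu/20,\mu/10]$. Put $\eta_L=4^{-L}\eta_0$, and let $\Lambda$ be the first $L\ge0$ with $\eta_L\le\gamma$. There are only logarithmically many possible values of $\eta_0$. We run everything below for each of them, and use the correct run at the end.

### 4.2 Testing Thresholds

We first describe the sketches without regard to memory. Consider the tree of dyadic subintervals of $[0,1]$, half-open except at 1, whose leaves have depth $H$ and length $\gamma$.

In the *sketch of precision $\eta$*, a node of depth $\ell<H$ has capacity $\lfloor\eta2^\ell/H\rfloor$. Each score walks from the root towards its leaf, and is absorbed by the first node that has spare capacity, if there is one. A node is *reached* if some score gets to it. Each internal node records:

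- the number of scores it absorbed, and a uniformly random one of them;
- the number and the sum of the scores it passed to its right child.

A node's record can be maintained using only the records of its ancestors.

A multiple $\theta\in(0,1)$ of $\gamma$ is the midpoint of an internal node $v$. Each score $s_i\ge\theta$ is either absorbed on the path from the root to $v$, or passed from this path to a right child contained in $[\theta,1]$. The records on the path give the exact contributions $\hat F(\theta)$ and $\hat N(\theta)$ of the second kind of score to $F(\theta)$ and $N(\theta)$. The scores absorbed at any one node of the path contribute at most $\eta/H$ to $F(\theta)$. Therefore
$$\hat F\le F\le\hat F+\eta,\qquad\hat N\le N\le\hat N+\eta/\gamma.\tag{5}$$
Replacing each node's absorbed scores by copies of its random representative gives an unbiased estimate $\tilde F(\theta)$ of $F(\theta)$. It also lies in $[\hat F,\hat F+\eta]$.

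**The Test.** Let $\theta\in(0,\sigma)$ be a multiple of $\gamma$. For $L=0,1,\dots$, consult the sketch of precision $\eta_L$:

1. If $\hat F(\theta)\le k-2\eta_L$, *accept* $\theta$.
2. Otherwise, if $\gamma\hat N(\theta)\ge2\eta_L$, *reject* $\theta$.
3. Otherwise, continue to the next $L$.

The test stops by $L=\Lambda$, since there $\hat N\ge M-1$. The value of $L$ at which it stops is the *level* of $\theta$. By convention, $0$ is rejected and $\sigma$ is accepted, both at level 0. All outcomes are deterministic functions of the stream.

By (5), an accepted point has $F(\theta)<k$, so $\theta>\tau$. A rejected point $\theta>0$ has $F(\theta-\gamma)\ge F(\theta)+\gamma N(\theta)>k$, so $\theta<\tau+\gamma$. At most one multiple of $\gamma$ lies in $(\tau,\tau+\gamma)$. Hence the accepted points are exactly those from some point $\tau^+$ onwards, and
$$\tau<\tau^+<\tau+2\gamma .$$

A *cell* is an interval between consecutive test points whose right endpoint is accepted. Each cell lies in a leaf, and its endpoints can be tested from the records on the path to that leaf. The cell ending at $\tau^+$ is the *boundary cell*, and has *mass* $k-F(\tau^+)$. Every other cell $[\theta,\theta']$ is *inner*, and has mass $F(\theta)-F(\theta')$. The masses sum to $\mu$. The level of a cell is the larger of the levels of its endpoints.

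**Lemma 4.1.** *Let $L\ge1$. The cells of level at least $L$ have total mass less than $20\eta_L$. The right endpoint $\theta'$ of any such cell satisfies $N(\theta')<12\eta_L/\gamma$.*

*Proof.* Some endpoint $\theta$ of the cell was undecided at precision $4\eta_L$. By (5), $F(\theta)>k-8\eta_L$ and $\gamma N(\theta)<12\eta_L$. So $N(\theta')\le N(\theta)<12\eta_L/\gamma$, and $F(\theta')\ge F(\theta)-\gamma N(\theta)>k-20\eta_L$. The total mass of this cell and all cells to its left is $k-F(\theta')$. Apply this to the rightmost cell of level at least $L$. ∎

### 4.3 Pruning the Sketches

By Lemma 4.1, we can afford to see a cell of level $L$ with probability only $4^{-L}$. Fix $L$ and define
$$b(\ell)=\ell+\log\eta_0,\qquad D=\min\{\log(k/\gamma),\ \log n+2L\},$$
$$\lambda(\ell)=\big\lfloor\min\{L,\ b(\ell)/2,\ D-b(\ell)\}\big\rfloor_+ .$$
We will see that about $2^{\lambda(\ell)}$ nodes matter at depth $\ell$.

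Call an integer interval $(\ell-j,\ell]$ *admissible* if $1\le j\le\min\{\ell,\lambda(\ell)\}$, and give it value $j-\xi$. Let $\Gamma(\ell)$ be the largest total value of a family of disjoint admissible intervals in $(0,\ell]$. Then $\Gamma(0)=0$, the function $\Gamma$ is nondecreasing, and
$$\Gamma(\ell)-\Gamma(\ell-j)\ge j-\xi\qquad\text{for }0\le j\le\min\{\ell,\lambda(\ell)\}.\tag{6}$$

**Lemma 4.2.** $\Gamma(H)\le2L$.

*Proof.* Take an optimal family. Let its lengths from left to right be $j_1,\dots,j_d$, with sum $J$. We may assume that each length lies in $(\xi,L]$. After translation by $\log\eta_0$, an admissible interval of length $j$ lies in $[j,D-j]$. Hence, for $u\le v$,
$$j_u+(j_u+\dots+j_v)+j_v\le D.\tag{7}$$

Suppose that $J>d\xi+2L$. We draw three consequences:

- (i) Since $J\le dL$, we have $d\ge3$ and $L>d\xi/(d-2)$.
- (ii) By (7), $d\xi+2L+j_1+j_d<D$.
- (iii) Adding $J\le j_1+j_d+(d-2)L$ to (7) gives $2J\le D+(d-2)L$. So $2d\xi+(6-d)L<D$.

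By the definition of $\xi$, one of the following two cases holds. All the inequalities are homogeneous, so we may rescale in each case.

**Case 1: $D\le35\xi/3$.** Rescale so that $\xi=3$ and $D\le35$. For $d=3,4,5$, (i) gives $L>9,6,5$ respectively. The left side of (iii) then exceeds $45,36,35$ respectively. For $d=6$ it equals $36$. For $d\ge7$, the left side of (ii) exceeds $3d+6d/(d-2)+6>35$. Each is a contradiction.

**Case 2: $D\le15\xi/2+2L$.** Rescale so that $\xi=2$ and $D\le15+2L$. Then (iii) gives $4d+(4-d)L<15$, which excludes $d=3$ and $d=4$. Also (ii) gives $j_1+j_d<15-2d$, which excludes $d\ge6$.

If $d=5$, then $j_1+j_5<5$, so $J'=j_2+j_3+j_4>2L+5$. Since $J'\le3L$, this forces $L>5$. But (7) with $(u,v)=(2,4)$ gives $2J'\le D+j_3\le15+3L$, which forces $L<5$. ∎

Declare the root *open*, and each node of depth $\ell\ge1$ open independently with probability $2^{\Gamma(\ell-1)-\Gamma(\ell)}$. A node *survives* if it and all its ancestors are open. By Lemma 4.2, each leaf survives with a known probability
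$$\pi_L=2^{-\Gamma(H)}\ge4^{-L}.$$
In particular, $\pi_0=1$.

**Lemma 4.3.** *There is a structure of $\tilde O(k+2^\xi)$ bits that, with high probability, reports exactly the cells of level $L$ whose leaves survive. It also reports the records on their paths in the sketches of precisions $\eta_0,\dots,\eta_L$.*

*Proof.* Maintain a cutoff $z$, initially 0. Store the surviving internal nodes that have been reached in one of these sketches and whose right endpoints exceed $z$. Each stored node keeps its records and whether its children are open. Coins that were never needed are tossed at the end.

Whenever more than $B$ nodes of one depth are stored, raise $z$ to the right endpoint of the leftmost of them. Here $B=2M+\tilde O(2^\xi)$ is fixed below. The stored set is closed under taking ancestors and $z$ only increases, so all stored records are correct. At the end, run the tests up to level $L$ on every surviving leaf whose right endpoint exceeds $z$.

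If there are no cells of level $L$, nothing is reported. Otherwise, let $\theta'$ be the right endpoint of the leftmost one, and let $e\ge\theta'$ be the right endpoint of its leaf. We only need $z<e$. So it suffices to show that, at each depth $1\le\ell<H$, with high probability at most $B$ reached nodes with right endpoint at least $e$ survive.

**Counting reached nodes.** The parent of a reached node of depth $\ell$ contains at least
$$G=\max\{1,\ \eta_L2^{\ell-1}/H\}$$
scores. Among the parents in question, at most one contains the leaf above, at most one contains $\sigma$, and fewer than $M$ lie to the right of $\sigma$. The remaining parents, say $R$ of them, lie in $[\theta',\sigma)$.

The $r$-th of these from the left is at distance at least $(r-1)2^{1-\ell}$ above $\tau$. Therefore $\mu\ge G2^{-\ell}R(R-1)$. Using $\mu<20\eta_0$ and the two lower bounds on $G$,
$$R\le1+\sqrt{20}\cdot2^{b(\ell)/2}\qquad\text{and}\qquad R\le1+\sqrt{40H}\cdot2^L .$$
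For $L\ge1$, Lemma 4.1 also gives $RG\le N(\theta')\le\min\{n,12\eta_L/\gamma\}$. Since $\eta_0\le k$, this implies $R\le24H\,2^{D-b(\ell)}$. So for every $L$, the set $U$ of children of these $R$ parents has size $O(H2^{\lambda(\ell)})$.

**Counting survivors.** Condition on the survival of a node of depth $a\le\ell$. The expected number of survivors in $U$ below it is at most
$$\min\{2^{\ell-a},|U|\}\cdot2^{\Gamma(a)-\Gamma(\ell)}.$$
By (6) with $j=\min\{\ell-a,\lambda(\ell)\}$, this is at most some $B_0=O(H2^\xi)$.

Now condition on the survival of $l$ given members of $U$. Group the other members by their deepest ancestor on these $l$ paths, using the root if $l=0$. There are at most $1+lH$ groups, and each has at most $B_0$ survivors in expectation. Hence the $r$-th factorial moment of the number of survivors in $U$ is at most $(rHB_0)^r$. By Markov's inequality, this number is at least $2rHB_0+r$ with probability at most $2^{-r}$.

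Taking $r=\kappa$ and $B=2M+2+2\kappa HB_0+\kappa$ completes the proof. ∎

### 4.4 Selecting the Cohort

Candidates whose probabilities are close to 1 need separate treatment.

- If $\sigma\ge8\mu/M$, put $T=\emptyset$ and $\psi\equiv1$.
- Otherwise $\sigma<1/4$. Put $T=\{i:s_i\ge3/4\}$ and $\psi(s)=\min\{1,(3-4s)_+\}$.

Since $F(\sigma)<k$, in both cases $|T|\le2k$, and at most $4k$ candidates have $\psi(s_i)<1$.

For an interval $I$, let $\rho_I(s)$ be the length of $I\cap(-\infty,s]$. Put $I_*=[\tau^+-3\gamma,\tau^+]$, and let $\nu$ be the distribution on candidates proportional to $\rho_{I_*}(s_i)\psi(s_i)$. Our target marginals are
$$p_i=(s_i-\sigma)_++q_i,\qquad q_i=(\min\{s_i,\sigma\}-\tau^+)_++(k-F(\tau^+))\,\nu_i .$$
Note that $\sum_iq_i=\mu$ and $\sum_ip_i=k$.

**Lemma 4.4.** *The target is exactly fair and has utility at least $\mathrm{OPT}-5k\gamma$.*

*Proof.* Since $\tau^+<\tau+2\gamma$ and $N(\tau)\ge M$,
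$$\sum_i\rho_{I_*}(s_i)\ge F(\tau-\gamma)-F(\tau^+)\ge k-F(\tau^+)+\gamma M .$$
Multiplying the terms by $\psi(s_i)$ removes at most $12k\gamma\le\gamma M$. Hence
$$p_i=(s_i-\tau^+)_++\beta\,\rho_{I_*}(s_i)\psi(s_i)\qquad\text{for some }\beta\in[0,1].$$
As a function of the score, this is continuous. Its slope is $0$ or $\beta$ below $\tau^+$, and lies in $[1-12\gamma,1]$ above $\tau^+$. So it is 1-Lipschitz.

The utility loss is $\sum_i(p_i^*-p_i)(s_i-\tau)$. For $s_i\ge\tau$ we have $p_i^*-p_i\le2\gamma$, so these terms contribute at most $2\gamma F(\tau)=2\gamma k$. For $s_i<\tau$, the value $p_i$ is positive only if $s_i>\tau-3\gamma$, so these terms contribute at most $3\gamma k$. ∎

The algorithm realizes the target in four steps.

**Step 1: Estimate $q$.** Run the structure of Lemma 4.3 for each $L=0,\dots,\Lambda$. Say that a cell $I$ of level $L(I)$ is *seen* if its leaf survives in the structure for that level. Writing $I_\partial$ for the boundary cell, define
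$$y_i=\sum_{\text{seen inner }I}\frac{\rho_I(s_i)}{\pi_{L(I)}}+\mathbf 1\{I_\partial\text{ is seen}\}\,\frac{k-\tilde F(\tau^+)}{\pi_{L(I_\partial)}}\,\nu_i .$$
Here $\tilde F$ comes from the sketch that accepted $\tau^+$, and we use the exact value if $\tau^+=\sigma$. Then $\mathbb Ey=q$.

The acceptance rule and (5) show that $k-\tilde F(\tau^+)$ is within a factor 2 of $k-F(\tau^+)$. By Lemma 4.1, the cells of level 0 have total mass at least $\mu/2$, and they are always seen. Each level $L\ge1$ contributes at most $40\eta_L4^L\le4\mu$ to $\sum_iy_i$. So, for every outcome,
$$\mu/4\le\sum_iy_i\le4(\Lambda+1)\mu .$$

At least $M/2$ candidates have $s_i\ge\sigma$ and $\psi(s_i)=1$. They lie outside $T$, and they all attain the maximum of $y$. Together with $|T|\le2k$, this gives
$$\max_iy_i\le\frac2M\,y(T^c),\qquad y(T^c)\ge\mu/8.\tag{8}$$

**Step 2: Sample from the estimate.** Let $K=M\kappa$. For $i\notin T$, draw independent Poisson counts $C_i$ with means $Ky_i/\mu$, and let $P=\sum_iC_i$.

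The inner cells contribute a known nondecreasing function of the score, so Lemma 2.3(1) generates their part of the counts. If the boundary cell is seen, we know $\tau^+$. We then draw a Poisson number with the required mean, and take that many samples from $\nu$ by Lemma 2.3(2). Its hypothesis holds because $\psi$ removes at most $12k\gamma$ from a total of at least $3\gamma M$.

Put $P_{\max}=8(\Lambda+1)K$. By (8) and Chernoff bounds, the event
$$\mathcal G=\{1\le P\le P_{\max}\ \text{ and }\ C_i\le8P/M\text{ for all }i\}$$
holds with high probability. If $\mathcal G$ holds, declare *success* with probability $P/P_{\max}$. Success has probability $\Omega(1/(\Lambda+1))$.

Run $\kappa$ independent copies of Steps 1 and 2. With high probability one of them succeeds. Take $f_i=C_i/P$ from the first that does. Up to negligible errors,
$$\mathbb Ef_i=\frac{\mathbb E[C_i\mathbf 1_{\mathcal G}]}{\mathbb E[P\mathbf 1_{\mathcal G}]}=\frac{q_i}{q(T^c)}.\tag{9}$$
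The last equality uses Cauchy–Schwarz to bound $\mathbb E[P\mathbf 1_{\mathcal G^c}]$.

**Step 3: Estimate the share of $T$.** If $T$ is empty, put $Y=0$. Otherwise put $Y=\sigma\cdot\mathbf 1\{\theta\ge\tau^+\}$ for an independent uniform $\theta\in[0,\sigma]$. Then $\mathbb EY=\sigma-\tau^+=q_i$ for every $i\in T$.

To implement this, before the stream choose $\kappa$ uniform leaves in $[0,2^{-a}]$ for each $a=0,\dots,H$. Maintain their paths in all the sketches. If $\sigma\le\gamma$, then $\tau^+=\sigma$ and we take $Y=0$. Otherwise use the smallest $2^{-a}\ge\sigma$, and draw a uniform point from each of its leaves. Let $\theta$ be the first point that lies in $[0,\sigma]$, which exists with high probability. Almost surely, $\theta\ge\tau^+$ exactly when the left endpoint of its leaf is accepted.

**Step 4: Round.** Apply Lemma 2.2 to
$$x_i=(s_i-\sigma)_++\begin{cases}Y,&i\in T,\\(\mu-|T|Y)f_i,&i\notin T.\end{cases}$$

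**Theorem 4.1.** *For all $n\ge k\ge1$ and $0<\varepsilon\le\delta\le1/4$, there is an $(\varepsilon,\delta)$-accurate one-pass algorithm that uses*
$$\Big(k+\min\big\{(k/\delta)^{3/35},\ n^{2/15}\big\}\Big)\cdot\mathrm{polylog}(n/\varepsilon)$$
*bits in the worst case and keeps $\tilde O(k)$ candidates pending.*

*Proof.* Section 4.1 handles the easy cases. In the main case, $x$ is supported on stored and sampled candidates, and it sums to $F(\sigma)+\mu=k$. It is nonnegative: if $T\ne\emptyset$, then $|T|Y\le2k\cdot8\mu/M=\mu/2$.

To check that $x_i\le1$, there are three cases. For $i\in T$ we have $x_i\le s_i$. For $i\notin T$ we have $x_i\le(s_i-\sigma)_++8\mu/M$. If $\sigma\ge8\mu/M$, this is at most $\max\{s_i,\sigma\}$. Otherwise it is at most $3/4+1/4$.

The variables $Y$ and $f$ are independent, and $\mathbb E[\mu-|T|Y]=q(T^c)$. By (9), each selection probability is therefore within a negligible amount of the target $p_i$.

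Now return to the unrounded scores. By Lemma 4.4, fairness is violated by at most $\varepsilon_0$ plus a negligible amount, which is less than $\varepsilon$. By Lemmas 2.1 and 4.4, the utility loss is at most $5k\gamma+k(2\varepsilon_0+2\sqrt{\varepsilon_0})$ plus a negligible amount, which is less than $k\delta$.

The algorithm runs polylogarithmically many structures, each of $\tilde O(k+2^\xi)$ bits. Only the top-$M$ list and the summaries of Lemma 2.3 store identities of candidates, and they hold $\tilde O(k)$ in total. ∎

**Corollary 4.1.** *Let $0<\varepsilon\le\delta\le1/4$. The optimal memory of an $(\varepsilon,\delta)$-accurate one-pass algorithm is $\tilde\Theta(k+(k/\delta)^{3/35})$ when $n\ge k/\delta$. It is $\tilde\Theta(k+n^{2/15})$ when $n\ge2k$ and $\delta\le kn^{-5/3}$.*

## A Proof of Lemma 2.3

**Part 1.** For each power of two $a\in(1/(2n),2K]$, give every arriving candidate an independent Poisson number of *$a$-tickets*, with mean $a$. For each $a$, keep the $8K+\kappa$ tickets with the highest scores, together with their owners and scores.

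At the end, let $a_i$ be the smallest available $a$ with $a\ge h(s_i)$. Retain each $a_i$-ticket of candidate $i$ with probability $h(s_i)\psi(s_i)/a_i$. If no needed ticket was discarded, this gives exactly the required counts.

For the smallest $a$, the total number of tickets is Poisson with mean at most 1, so with high probability none is discarded. For any other $a$, the needed tickets belong to candidates with $h(s_i)>a/2$. Since $h$ is nondecreasing, these candidates outscore all the others. Their total number of $a$-tickets is Poisson with mean at most $2K$. With high probability it is at most $8K+\kappa$, so all of these tickets are kept.

**Part 2.** Store the largest score, and normalize $h$ so that $\max_ih(s_i)=1$. Then $1\le\sum_ih(s_i)\le n$. Let $K'=K+\kappa$. Keep logarithmically many independent summaries from Part 1, each with parameter $8K'$.

Query them in turn with the functions $2^lh/n$, for $l=0,1,\dots$. Stop when one returns at least $K$ points, and output $K$ of those points, chosen uniformly without replacement and in random order. Conditioned on their number, the points are independent draws from the required distribution.

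At the first $l$ with $2^l\sum_ih(s_i)/n\ge4K'$, the expected number of points is at least $2K'$. So with high probability we stop by then. Every query up to that point has $2^l\sum_ih(s_i)/n<8K'$, so Part 1 applies to all of them. ∎
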